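\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Runaway Dynamics in the Reduced-Strategy Minority Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Does the Minority Game with small quenched disorder recover from every shock to its strategy scores? We show that on the reduced strategy space, with real histories, two strategies per agent and sign payoff, it does not. The disorder-free game has open sets of states from which one strategy wins every turn, however ties are resolved, precisely when the memory is $m\geq3$. Every maximal-length shift-register sequence of degree between $4$ and $m$ is the output of such a state, and these orbits survive the disorder of a large random population. Given $\varepsilon>0$, if $m$ is large enough and $\alpha=2^m/N$ small enough, then with high probability \emph{every} score vector is close to a runaway one. It suffices to reset the history and to move the scores, on average, by $\varepsilon$ times their mean magnitude plus a constant depending on $\varepsilon$. On the full strategy space at small $\alpha$, with high probability no initial condition produces a permanent winner.
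\end{abstract}

\section{Introduction}

Challet and Zhang's Minority Game (MG) \cite{CZ1} is a standard model of agents competing for a limited resource. Two of its properties are widely relied upon. First, a crowded game is efficient: a strategy which does well attracts a crowd and is then penalized \cite{Savit}. Second, little changes if the full strategy space is replaced by the much smaller reduced strategy space (RSS) \cite{CZ2}. Biased initial scores are known to change the volatility of the crowded game, but in the theory for random histories they leave it efficient \cite{MC,HC}.

Jefferies, Hart and Johnson \cite{JHJ} gave a dynamical account of efficiency on the RSS. They found that at small quenched disorder the scores feel a restoring force, and that the history is attracted to an Eulerian trail of the de Bruijn graph. They also described how the game returns to this trail after a shock. Metzler \cite{Metzler} analyzed the cycles of a perfectly anti-persistent walk. For the full strategy space and unbiased initial scores, Wawrzyniak and Wi\'slicki \cite{WW} bounded the scores of very large populations, and cautioned that reducing the space alters the time evolution. Acosta et al.\ \cite{Acosta} proved perfect anti-persistence when every possible agent is present. Shift-register sequences appear in the work of Chau, Chan and Chow \cite{Chau} on a variant of the RSS game with inertial agents. There they are temporary episodes driven by a single oscillating agent.

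Here we ask whether the game of Ref.\ \cite{JHJ} recovers from \emph{every} shock, and how far a given state is from one which never recovers. We find that for $m\geq3$ recovery can fail completely, even with no disorder. One strategy wins every turn, its holders all come to play it, and the outcomes remain perfectly predictable. For long memory and a sufficiently crowded game, such states lie close to every score vector. The restoring force of Ref.\ \cite{JHJ} is an average over histories at fixed scores, and our orbits escape it by reaching each history just when the force there points outward.

The rest of this section fixes the rules. Section 2 defines the runaway states and gives a small example. Section 3 constructs them from shift-register sequences, and Sec.\ 4 finds them near any score vector. Section 5 excludes them for the crowded game on the full strategy space, and Sec.\ 6 concludes.

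There is an odd number $N$ of agents. At turn $t$ each chooses $0$ or $1$, and the minority choice $b_t$ wins. The attendance $A[t]$ is the number choosing $1$ minus the number choosing $0$. The history $\mu[t]=(b_{t-m},\dots,b_{t-1})$ takes $P=2^m$ values, and $\alpha=P/N$. A strategy is a map from histories to choices. The RSS consists of the $2P$ affine maps $\mu\mapsto r_0+r\cdot\mu$ over $\mathbb{F}_2$, and $\overline R$ denotes the strategy opposite to $R$. The \emph{gain} $g_R(t)$ is $+1$ if $R$ predicts $b_t$ and $-1$ otherwise. With the sign payoff the scores obey
\begin{equation}
S_R[t+1]=S_R[t]+g_R(t). \label{update}
\end{equation}
Each agent holds $s=2$ strategies and plays one with the highest score. As in Ref.\ \cite{JHJ}, a shock imposes a state $\{S[0],\mu[0]\}$, and score vectors satisfy $S_{\overline R}=-S_R$. Their entries may be any real numbers.

In a \emph{random population} all strategies are drawn independently and uniformly. In the \emph{disorder-free game} each ordered pair of strategies is held by a mass $N/(2P)^2$ of agents. We use the RSS, $s=2$ and the sign payoff unless we say otherwise. The letters $C,c$ denote positive absolute constants whose values may change.

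\section{Locked states of the map}

Call a state \emph{locked, with margin} $\eta>0$, if some strategy wins at every turn $t\geq0$ and $|A[t]|\geq\eta N$ at every turn, however the agents with tied strategies are divided. A locked state therefore has the same orbit in the ordinary MG, where tied agents toss coins, and in the deterministic MG of Ref.\ \cite{JHJ}, where they split evenly. The winner's score grows linearly, so the orbit is unbounded.

\begin{lemma}\label{open}
If $\{S,\mu\}$ is locked, then so is $\{S',\mu\}$ for all $S'$ sufficiently near $S$, with the same outcomes and margin.
\end{lemma}

\begin{proof}
Score differences change by even integers, so the nonzero differences along the orbit are bounded away from zero. A small perturbation thus preserves every strict inequality at every turn. It can only resolve ties, which by hypothesis does not affect the outcomes.
\end{proof}

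To test a state, we prescribe the outcomes, evolve the scores by Eq.\ (\ref{update}), and check that the agents reproduce those outcomes. Given $S$, $\mu$ and a proposed outcome $b$, assign to each agent the largest gain among that agent's top-scoring strategies. Let $\Gamma(S,\mu,b)$ be the average of this quantity over the agents. Then $\Gamma\leq-\eta$ says exactly that $b$ wins with $|A|\geq\eta N$ for every division of the tied agents. Write $\Gamma_0$ for the disorder-free value, which is also the expectation of $\Gamma$ for a random population. The following estimate controls the quenched disorder.

\begin{lemma}\label{disorder}
Fix $\mu$, $b$, $\theta>0$ and a linear space of score vectors of dimension at most $d$, where $d\geq1$. For a random population with $N\geq Cd/\theta^2$, we have $|\Gamma-\Gamma_0|\leq\theta$ throughout this space with probability at least $1-e^{-\theta^2N/8}$.
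\end{lemma}

\begin{proof}
An agent holding $R,R'$ contributes $+1$ exactly when
\[
(g_R-g_{R'})(S_R-S_{R'})+g_R+g_{R'}\geq0 .
\]
As $S$ varies, the left side ranges within a space of functions of $(R,R')$ of dimension at most $d+1$. These sets of pairs therefore have Vapnik--Chervonenkis dimension at most $d+1$ \cite{Dudley}. For a class of dimension $v$, the expected maximal difference between frequencies in $N$ samples and probabilities is at most $C\sqrt{v/N}$ \cite[Theorem 8.3.23]{Vershynin}. Hence $\E\sup|\Gamma-\Gamma_0|\leq\theta/2$. Changing one agent changes the supremum by at most $2/N$, and the bounded-differences inequality \cite{McDiarmid} gives the claim.
\end{proof}

We begin with an example which can be followed by hand.

\begin{theorem}\label{four}
For every $m\geq3$ the disorder-free game has a locked state with $|S_R[0]|\leq3$ and outcomes $00110011\ldots$. For a random population the same state is locked, with margin $1/128$, with probability at least $1-4\exp(-N/2^{15})$.
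\end{theorem}

\begin{proof}
Along this sequence the predictions of the RSS are the eight even-weight words of period $4$. The gain sequences are thus the four listed in Table 1 and their negatives, each shared by $2^{m-2}$ strategies. Since $m\geq3$, we can split each class into two equal halves and assign the scores shown in the table. Tied strategies then always have equal gains, so for independent uniform $R,R'$,
\begin{equation}
\Gamma_0=\E\left[g_R\sgn(S_R-S_{R'})\right]. \label{rank}
\end{equation}
This equals $16^{-2}\sum gq$, summed over the sixteen halves, where $q$ is the number of halves with a lower score minus the number with a higher score. Opposite halves contribute equally. The table gives $\Gamma_0=-1/64,-1/64,-3/64,-3/64$ at the first four turns, after which the rankings repeat. For a random population, apply Hoeffding's inequality with deviation $1/128$ to each of the four rankings.
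\end{proof}

There is no condition on $\alpha$ here, and the conclusion becomes more certain as the game becomes more crowded.

\section{Travelling waves in $S$}

We now isolate the mechanism, using some standard facts about shift registers \cite{Golomb}. Let $K=2^k-1$. There are $\varphi(K)/k$ primitive polynomials of degree $k$ over $\mathbb{F}_2$, where $\varphi$ is Euler's function. The solutions of the linear recurrence defined by any one of them are the zero sequence and the $K$ shifts of a \emph{maximal-length sequence} $(b_t)_{t\in\mathbb Z}$. Any $k$ consecutive shifts span the solutions, and each nonzero word of length $l\leq k$ occurs $2^{k-l}$ times per period.

Fix such a sequence with $4\leq k\leq m$, and prescribe it as the outcome. Put $z_t=2b_t-1$, so that $z$ sums to $1$ over a period. The linear map $r\mapsto(r\cdot\mu[t])_t$ is onto the solution space. The RSS therefore splits into $M=2(K+1)$ equal classes, with gain sequences
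\[
1,\qquad -1,\qquad (z_{t+j})_t,\qquad (-z_{t+j})_t\qquad(j\bmod K).
\]
The \emph{drift} $v_R$, the time average of $g_R$, is respectively $1$, $-1$, $1/K$ and $-1/K$. Nearly all strategies thus travel in two packs, and the members of a pack repeat the same motion with different delays.

Now let the agents remember one period of the sequence, with weights which fade linearly:
\begin{equation}
X_R(t)=\sum_{i=1}^{K}\Bigl(1-\frac iK\Bigr)g_R(t-i). \label{wave}
\end{equation}
For uniform $R$ we have
\begin{equation}
X_R(t+1)-X_R(t)=g_R(t)-v_R,\qquad \E X_R(t)^2\leq K/3 . \label{waveprop}
\end{equation}
The first relation follows by subtraction. The second holds because the $K$ histories in a period are distinct, and gains at distinct histories are uncorrelated.

Call a score vector $u$ \emph{balanced} if it has the same distribution of values on each of the $K$ classes of drift $1/K$, and hence also on each class of drift $-1/K$. Starting from $S[0]=u+X(0)$, Eq.\ (\ref{update}) gives
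\[
S[t]=u+tv+X(t).
\]
Fix $t$, and put $U=S[t]$ and $U'=S[t+1]-v$. Replacing $X(t)$ by $X(t+1)$ permutes its values among the classes of each pack, and leaves the two remaining classes unchanged. For balanced $u$ and uniform $R$, the variables $U_R$ and $U'_R$ consequently have \emph{the same distribution}.

Take an agent holding $R,R'$, and let $R^*$ be the top-scoring strategy counted in $\Gamma$. Define
\[
\Delta=\max(U'_R,U'_{R'})-U'_{R^*}\geq0 .
\]
Since $U_{R^*}=\max(U_R,U_{R'})$, the agent's gain is
\[
g_{R^*}=v_{R^*}-\Delta+\max(U'_R,U'_{R'})-\max(U_R,U_{R'}).
\]
The two maxima have the same expectation, so
\begin{equation}
\Gamma_0=\E v_{R^*}-\E\Delta . \label{balance}
\end{equation}
This bookkeeping is the usual one for follow-the-leader algorithms \cite{KV}. The first term is the restoring force. The second is the cost of backing a strategy just before it is overtaken. Counting pairs of classes gives
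\begin{equation}
\E v_{R^*}\leq\E\max(v_R,v_{R'})=\frac{2(3K+1)}{M^2}\leq\frac{3}{2K}. \label{restore}
\end{equation}
For large $K$ the second term can be much greater.

\begin{lemma}\label{overtake}
Let $u$ be balanced, and suppose it takes at most $L$ values on some set containing at least $7/8$ of the strategies. Then, along the prescribed orbit from $S[0]=u+X(0)$, at every turn
\[
\Gamma_0\leq\frac{3}{2K}-\frac{1}{70L\sqrt K}.
\]
\end{lemma}

\begin{proof}
Let $J(\lambda)=\Pr(U_R<\lambda<U'_R)$. Because $U_R$ and $U'_R$ have the same distribution, $\Pr(U'_R<\lambda<U_R)=J(\lambda)$ for almost every $\lambda$. If one of an agent's strategies crosses $\lambda$ downward and the other upward, then the first is played and $U'_{R^*}<\lambda<\max(U'_R,U'_{R'})$. Integrating over $\lambda$,
\begin{equation}
\E\Delta\geq2\int J(\lambda)^2\,d\lambda . \label{flux}
\end{equation}

Discard the strategies outside the given set, those with $|X_R(t)|>2\sqrt K$, and those with drift $\pm1$. By Eq.\ (\ref{waveprop}), the fraction remaining is at least $1-\frac18-\frac1{12}-\frac1{16}>\frac23$. For each remaining strategy the interval between $U_R$ and $U'_R$ has length at least $14/15$, and lies within $3\sqrt K$ of one of at most $2L$ points $u_R\pm t/K$. All these intervals are thus contained in a set $B$ of measure at most $12L\sqrt K$, and
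\[
2\int_BJ\geq\frac23\cdot\frac{14}{15}>\frac35 .
\]
By Cauchy--Schwarz, $2\int J^2\geq2(3/10)^2/(12L\sqrt K)>1/(70L\sqrt K)$. Now use Eqs.\ (\ref{balance})--(\ref{flux}).
\end{proof}

For $u=0$ the balance can be computed exactly. For $1\leq d<K$, let $\kappa_d$ be the number of sign changes in one full cycle of the periodic sequence
\[
D_j=\tfrac12\left(z_j+\dots+z_{j+d-1}-d/K\right),
\]
whose terms are never zero.

\begin{theorem}\label{mls}
Let $b$ be a maximal-length sequence of degree $k$, where $4\leq k\leq m$. In the disorder-free game the state $\{X(0),\mu[0]\}$ is locked, with outcomes $b$ and margin
\begin{equation}
\eta_b=\frac{\sum_{d=1}^{K-1}\kappa_d-3K-1}{2(K+1)^2}\geq\frac{c}{\sqrt K}. \label{margin}
\end{equation}
Moreover $|A[t]|=\eta_bN$ for all large $t$. For a random population the state is locked, with outcomes $b$ and margin $\eta_b/2$, with probability at least $1-Ke^{-cN/K}$.
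\end{theorem}

\begin{proof}
Consider an agent whose strategies lie in classes $j+d$ and $j$ of the pack with drift $1/K$. By Eq.\ (\ref{waveprop}), half their score difference at turn $t$ is $D_{j+t}$. We have $\Delta=2|D_{j+t+1}|$ if this difference changes sign at the next step, and $\Delta=0$ otherwise. The steps of $D$ are $0$ or $\pm1$, so all its sign changes occur between the same two values $-a$ and $1-a$. Half go in each direction. The sum of $\Delta$ over $j$ is therefore $\kappa_d$. The other pack contributes equally, so
\[
\E\Delta\geq\frac{2}{M^2}\sum_d\kappa_d .
\]
With Eqs.\ (\ref{balance}) and (\ref{restore}) this gives $\Gamma_0\leq-\eta_b$ at every turn. For large $t$, strategies of different drift are far apart and ordered by drift. Both bounds are then equalities, and ties occur only within a class.

It remains to bound $\eta_b$. For $d=1$ the sign changes correspond to the words $01,10$ in $b$. For $d=2$ they correspond to $011,110$, and for $d=3$ to $0011,0101,1010,1100$. Hence
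\[
\kappa_1=\frac{K+1}2,\qquad\kappa_2=\kappa_3=\frac{K+1}4 .
\]
Taking complementary windows gives $\kappa_{K-d}=\kappa_d$. Also $\kappa_d\geq2$ for every $d$, since $D$ has mean zero. Thus
\[
\sum_d\kappa_d\geq2(K+1)+2(K-7)=4K-12>3K+1
\]
for $K\geq15$, so $\eta_b>0$. Lemma \ref{overtake} with $L=1$, applied at a late turn, gives $\eta_b\geq1/(70\sqrt K)-3/(2K)$. These two bounds together give $\eta_b\geq c/\sqrt K$ for all $k\geq4$.

For each residue $t_0$ modulo $K$, the vectors $S[t]$ with $t\equiv t_0$ lie in the span of $X(t_0)$ and $v$. Applying Lemma \ref{disorder} to these $K$ spaces, with $\theta=\eta_b/2$, proves the last assertion when $N\geq CK$. For smaller $N$ the assertion is empty if $c$ is small enough.
\end{proof}

As an example, for $b=111101011001000$ we have $\kappa_1,\dots,\kappa_7=8,4,4,4,4,2,4$, and $|A|$ settles at $7N/256$. The shock in Theorem \ref{mls} always satisfies $|S_R[0]|<P/2$. It is thus inside the range $|S_R[0]|<2P$ for which Ref.\ \cite{JHJ} expected a quick return to the Eulerian trail.

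For $k=m$ the orbit visits all the histories but one, and does so equally often. Even so, one cannot average over them at fixed scores. Let $a_R^\mu=\pm1$ be the choice of $R$, signed as in $A$, and let $n_R$ agents play $R$. Orthogonality gives
\[
\sum_\mu a_R^\mu A[S,\mu]=P(n_R-n_{\overline R}),
\]
which is positive in the disorder-free game whenever $S_R>0$. At every turn there is therefore a history at which the winner would lose, but the game is never at that history. Real histories cannot here be replaced by random ones in the manner of Ref.\ \cite{Cavagna}.

In the disorder-free game the construction extends in two ways. First, replace the sign payoff by any odd function $\chi[A]$ which is positive for $A>0$, such as $\chi[A]=A$. Since $|A|$ is eventually constant, a late state with its scores multiplied by $\chi[\eta_bN]$ produces the same rankings and is again locked.

Second, let each agent hold $s>2$ strategies. Equation (\ref{balance}) holds with maxima over $s$ strategies, and $\E v_{R^*}\leq(s+2)/(2K)$. For $\lambda>0$, each additional strategy lies below $\lambda$ with probability at least $1/2$. As $J$ is even almost everywhere, Eq.\ (\ref{flux}) can be replaced by $\E\Delta\geq2^{1-s}\int J^2$. The state of Theorem \ref{mls} is hence locked once $k$ is large enough in terms of $s$.

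\section{Response to perturbations}

So far the scores have been chosen freely. We now start from an arbitrary score vector and ask how much it must be changed. We measure size by the mean magnitude $\|S\|=(2P)^{-1}\sum_R|S_R|$.

\begin{theorem}\label{dense}
Let $0<\varepsilon<1$ and $P\geq C\varepsilon^{-16}$. To every score vector $S$ one can assign a state $\{S',\mu'\}$ with
\begin{equation}
\|S'-S\|\leq\varepsilon\|S\|+C\varepsilon^{-4} \label{close}
\end{equation}
which is locked in the disorder-free game, with margin $c\varepsilon^5$ and with a maximal-length sequence as its outcomes. For a random population:
\begin{enumerate}
\item[(a)] for any $\alpha$ and each fixed $S$, this state is locked with probability at least $1-C\varepsilon^{-8}\exp(-c\varepsilon^{10}N)$;
\item[(b)] if $\alpha\leq c\varepsilon^{10}$, then with probability at least $1-\exp(-c\varepsilon^{10}N)$ these states are locked for all $S$ simultaneously.
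\end{enumerate}
\end{theorem}

Part (b) includes vectors which depend on the population, such as those the game itself produces. The idea is to round the scores to a coarse grid, and then to choose a shift register for which they are already almost balanced. The choice uses Bessel's inequality, as in the large sieve.

\begin{proof}
Take the least $k$ with $K=2^k-1\geq C_1\varepsilon^{-8}$, where $C_1$ is a large absolute constant. The hypothesis on $P$ allows us to assume $m\geq2k$. Put
\[
\eta=\frac{\varepsilon}{20000\sqrt K},\qquad\Lambda=\frac4\eta,\qquad\nu=\frac{\varphi(K)}k .
\]
Since $\nu\geq K^{0.9}$ for large $K$, we can fix $C_1$ so that
\begin{equation}
\frac3{2K}\leq\eta,\qquad\nu\geq\frac{32\Lambda}{\varepsilon^2}. \label{params}
\end{equation}
Let $\sigma=\|S\|$. We shall construct $S'$ satisfying Eq.\ (\ref{close}) for which $\Gamma_0\leq-2\eta$ at every turn. If $\sigma=0$, take $S'=X(0)$ for any sequence of degree $k$ and use Lemma \ref{overtake}. Suppose then that $\sigma>0$.

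\emph{Rounding.} Call $R$ exceptional if $|S_R|>\Lambda\sigma$. The fraction of exceptional strategies is at most $1/\Lambda$. Set $y_R=0$ for these. For the others, let $y_R$ be $S_R$ rounded toward zero to a multiple of $h=\varepsilon\sigma/2$. Then $\|y\|\leq\sigma$.

\emph{Choosing the register.} A score vector is determined by its values on the strategies with $r_0=0$, so we regard $y$ as a function of $r\in\mathbb F_2^m$. For each of the $\nu$ primitive polynomials $p$ of degree $k$, the histories of its sequence, together with zero, form a $k$-dimensional subspace $V_p\subset\mathbb F_2^m$. The classes of Sec.\ 3 with $r_0=0$ are the $K+1$ cosets of $V_p^\perp$. They comprise the winning class and the pack of drift $-1/K$.

For $p\neq p'$ we have $V_p\cap V_{p'}=\{0\}$. Indeed, suppose that solutions of the two recurrences agree in $m\geq2k$ consecutive places. Both satisfy the recurrence of $pp'$, which has order $2k$, so they agree everywhere. As $p$ and $p'$ are coprime, both are zero.

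Let $F(\lambda)$ be the fraction of all $r$ with $y(r)\leq\lambda$, and let $F_{p,j}(\lambda)$ be that fraction within the $j$th coset of $V_p^\perp$. Averaging a function over these cosets projects it onto the Walsh characters indexed by $V_p$. For different $p$ these sets of characters share only the constant. Bessel's inequality, applied to the indicator of $y\leq\lambda$, therefore gives
\[
\sum_p\frac1{K+1}\sum_j(F_{p,j}-F)^2\leq F(1-F).
\]
The right side vanishes outside $[-\Lambda\sigma,\Lambda\sigma]$, and its integral is at most $\|y\|\leq\sigma$. Averaging uniformly over $p,j,j'$ and using Cauchy--Schwarz twice, we obtain
\begin{equation}
\E\int|F_{p,j}-F_{p,j'}|\,d\lambda
\leq2\int\sqrt{\frac{F(1-F)}{\nu}}\,d\lambda
\leq2\sigma\sqrt{\frac{2\Lambda}\nu}\leq\frac{\varepsilon\sigma}2 . \label{sieve}
\end{equation}
Fix $p$ and $j'$ for which the average over $j$ is at most $\varepsilon\sigma/2$.

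\emph{Balancing.} In each coset, replace the sorted values of $y$ by the sorted values from coset $j'$. Call the resulting score vector $u$. The mean absolute change in coset $j$ is $\int|F_{p,j}-F_{p,j'}|$, so $\|u-y\|\leq\varepsilon\sigma/2$. The vector $u$ is balanced, its entries are multiples of $h$, and $\|u\|\leq2\sigma$. At least $7/8$ of its entries have magnitude at most $16\sigma$, and these take at most $L=65/\varepsilon$ values.

Prescribe the sequence of $p$ as the outcome, and let $\mu'$ be its history at turn $0$. By Lemma \ref{overtake} and Eq.\ (\ref{params}), the orbit from $u+X(0)$ satisfies
\[
\Gamma_0\leq\eta-\frac{\varepsilon}{4550\sqrt K}\leq-3\eta
\]
at every turn. Finally put $S'_R=S_R$ for exceptional $R$, and $S'_R=u_R+X_R(0)$ otherwise. At most a fraction $2/\Lambda$ of the pairs contain an exceptional strategy, so this last change raises $\Gamma_0$ by at most $4/\Lambda=\eta$ at any turn. Hence $\Gamma_0\leq-2\eta$ throughout. Also
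\[
\|S'-S\|\leq h+\|u-y\|+\|X(0)\|\leq\varepsilon\sigma+\sqrt K .
\]
Since $K\leq C\varepsilon^{-8}$ and $\eta\geq c\varepsilon^5$, the disorder-free statement follows.

\emph{Disorder.} We use Lemma \ref{disorder} with $\theta=\eta$. For (a), apply it to the $K$ spaces spanned by $S'[t_0]$ and $v$, where $0\leq t_0<K$. As before, the claimed bound is empty when $N$ is too small for the lemma. For (b), apply it to the $P$-dimensional space of all score vectors, once for each of the $2P$ pairs $(\mu,b)$. The condition on $\alpha$ gives $N\geq CP/\eta^2$, and the probability of failure is at most $2Pe^{-\eta^2N/8}\leq e^{-\eta^2N/16}$.
\end{proof}

We have not tried to optimize the constants or the exponents.

\section{Dynamics in the full strategy space}

The packs of Sec.\ 3 exist because the sum of a maximal-length sequence and one of its other shifts is a third shift. We now show that nothing replaces this structure when strategies are drawn from all $2^P$ maps.

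\begin{theorem}\label{full}
There is an absolute constant $\alpha_0>0$ with the following property. For a random population on the full strategy space with $\alpha\leq\alpha_0$, with probability at least $1-e^{-cN}$ there is no initial state, and no way of resolving ties, for which a strategy wins every turn from some time onward.
\end{theorem}

\begin{proof}
Once a fixed strategy wins every turn, each history determines the next. The game then eventually repeats a cycle of $T\leq P$ distinct histories. There are at most $2^{P+1}$ such cycles. Fix one of them.

For an agent holding $R,R'$, put
\[
\omega_t=\tfrac12\bigl(g_R(t)+g_{R'}(t)\bigr),\quad
\xi_t=\tfrac12\bigl(g_R(t)-g_{R'}(t)\bigr),\quad
D_t=\tfrac12\bigl(S_R[t]-S_{R'}[t]\bigr).
\]
Then $D_{t+1}=D_t+\xi_t$. The agent gains $\omega_t+\xi_t\tau_t$, where $|\tau_t|\leq1$ and $\tau_t=\sgn D_t$ whenever $D_t\neq0$. The nonzero $\xi_t$ in one period are the steps of a walk $W_0=0,W_1,\dots,W_n$. Let $\ell$ be the largest number of these steps which start from a single level. We claim that in every sufficiently late period the agent gains at least
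\begin{equation}
Z=\sum_t\omega_t+|W_n|-\mathbf 1_{\{W_n=0\}}\min(n,4\ell). \label{Z}
\end{equation}
If $W_n\neq0$, then eventually $\tau_t=\sgn W_n$ and the claim is clear. If $W_n=0$, then $D$ is periodic, so
\[
-\sum_t\xi_t\tau_t=\sum_t\bigl(|D_{t+1}|-|D_t|-\xi_t\tau_t\bigr).
\]
The left side is at most $n$. Each term on the right is at most $2$, and vanishes unless $\xi_t\neq0$ and $|D_t|<1$. At most two levels satisfy $|D_t|<1$, so the sum is also at most $4\ell$. This proves the claim. Note that $Z$ does not depend on the initial scores.

The gains at distinct histories are independent fair signs. Hence $n$ is binomial with parameters $T$ and $1/2$, and given $n$ the walk is a simple random walk. For even $n$ we have the identity $\E|W_n|=n\Pr(W_n=0)$. For all $n$ we have $\E|W_n|\geq\sqrt{n/3}$, by H\"older's inequality and $\E W_n^4\leq3n^2$. Even values of $n$ thus contribute nonnegatively to $\E Z$, and
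\begin{equation}
\E Z\geq\frac{\E[\,n\,\mathbf 1_{\{n\text{ odd}\}}]}{\sqrt{3T}}\geq\frac{T/4}{\sqrt{3T}}>\frac{\sqrt T}7 . \label{meanZ}
\end{equation}

Next we bound the tail of the last term of Eq.\ (\ref{Z}), for fixed $n$ and $1\leq j\leq n$. If $W_n=0$ and $\ell\geq j$, then at least $j$ of the $n$ cyclic rotations of the steps give a walk with at least $j$ returns to zero. The time of the $j$th return has the law of $j$ plus the first passage time to level $j$ \cite[Sec.\ III.7]{Feller}. The probability of ending at zero with at least $j$ returns is therefore $\Pr(W_{n-j}=j)$. By unimodality of the binomial law and Hoeffding's inequality,
\begin{align*}
\Pr(W_n=0,\ \ell\geq j)&\leq\frac nj\Pr(W_{n-j}=j)\\
&\leq\frac{4n}{j^2}\Pr(W_{n-j}\geq j/2)\leq\frac{4n}{j^2}e^{-j^2/(8n)} .
\end{align*}
The probability on the left is thus at most $4e^{-j^2/(8T)}$ when $j\geq\sqrt n$. The same bound is trivial for smaller $j$.

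The other two terms of $Z$ have Gaussian tails on the scale $\sqrt T$ by Hoeffding's inequality. So $Z/\sqrt T$ is sub-Gaussian with an absolute constant, and its mean exceeds $1/7$. For $N$ independent agents, Chernoff's bound gives $\Pr(\sum_iZ_i\leq0)\leq e^{-cN}$. The agents' total gain at each turn is $-|A|\leq0$, so the cycle cannot be sustained unless $\sum_iZ_i\leq0$. Summing over the cycles proves the theorem when $P/N$ is small enough.
\end{proof}

Theorems \ref{four} and \ref{full} apply to the same large populations. The two strategy spaces therefore differ qualitatively, even in the limit $N\to\infty$ at fixed small $\alpha$. The same calculation shows that the memory threshold in Theorem \ref{four} is exact.

\begin{theorem}
For $m\leq2$ the disorder-free game on the RSS has no locked state.
\end{theorem}

\begin{proof}
A locked orbit would end in a cycle of $T\leq4$ distinct histories. Any three distinct points of $\mathbb F_2^m$ are affinely independent. For $T\leq3$ the gains of a uniform RSS strategy are thus independent fair signs, and Eq.\ (\ref{meanZ}) makes the mean gain over a late period positive. This is impossible.

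The remaining case is $m=2$ with outcomes $0011$. By Lemma \ref{open} we may assume that no two scores differ by an integer, so ties never occur. Equation (\ref{rank}) now reads $\Gamma_0=\frac1{32}\sum gq$, with one term for each of the four pairs of opposite strategies, and with $|q|$ taking the values $1,3,5,7$. The winner eventually contributes $7$. The strategy with gains $({+}{-}{-}{+})$ has the same nonzero score at the first and third turns of a period, but opposite gains. At one of these turns it contributes $+|q|$, and then
\[
\sum gq\geq7+|q|-(9-|q|)\geq0 .
\]
This contradicts $\Gamma_0<0$.
\end{proof}

\section{Conclusion}

Small quenched disorder does not guarantee that the MG on the RSS recovers from a shock. Equation (\ref{balance}) sets the restoring force against the cost of following leaders which are about to be overtaken. For the wave of Theorem \ref{mls} the first is at most of order $1/K$ and the second at least of order $1/\sqrt K$, so the agents' switching keeps one strategy winning forever. For long memory and small $\alpha$, with high probability such states lie near every score vector, in the sense of Eq.\ (\ref{close}). On the full strategy space at small $\alpha$, with high probability there are none.

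These results concern imposed states. If all score differences are even integers, as on any orbit from $S[0]=0$, then $\E\max(S_R,S_{R'})$ changes by exactly $\Gamma_0$ at each turn. It is also nonnegative, so no such state of the disorder-free game is locked. We have not decided whether an orbit from $S[0]=0$ can be unbounded in some other way. Nor have we estimated how often a random shock leads to a locked state, or whether the waves survive disorder under the proportional payoff.

\bigskip
\centerline{\bf TABLES}

\begin{center}
\begin{tabular}{|c|cccc|rrrr|}\hline
gains & \multicolumn{4}{c|}{score at $t=0,1,2,3$} & \multicolumn{4}{c|}{$\sum gq$ at $t=0,1,2,3$}\\\hline
${+}{+}{+}{+}$ & $3$ & $4$ & $5$ & $6$ & $28$ & $28$ & $28$ & $28$\\
${+}{-}{+}{-}$ & $-1/2$ & $1/2$ & $-1/2$ & $1/2$ & $-12$ & $-12$ & $-12$ & $-12$\\
${+}{+}{-}{-}$ & $\delta-1$ & $\delta$ & $\delta+1$ & $\delta$ & $-20$ & $2$ & $-20$ & $-2$\\
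${+}{-}{-}{+}$ & $\delta$ & $\delta+1$ & $\delta$ & $\delta-1$ & $2$ & $-20$ & $-2$ & $-20$\\\hline
\multicolumn{5}{|r|}{total $=128\,\Gamma_0$} & $-2$ & $-2$ & $-6$ & $-6$\\\hline
\end{tabular}
\end{center}

\noindent TABLE 1. The locked orbit of Theorem \ref{four}. Here $\delta=0.2$ on one half of a class and $\delta=-0.1$ on the other. Opposite strategies have opposite scores. Each entry on the right is summed over the two halves of the class.

\end{document}
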